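# Content Moderation, Revenue Models, and Competition among Many Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yildirim and Zhang (2021) study how a monopolist moderates users who dislike content more extreme than their own. This paper asks what happens when $n$ such markets merge, so that $n$ platforms with perfect moderation technology compete for users who each join at most one. We determine the outcome as $n\to\infty$. Under a no-ties condition, all equilibria, including asymmetric, mixed and coarse correlated ones, have the same limiting user base, distribution of moderation standards, expected fees and welfare. In this limit, users segregate completely by extremeness.

In the original linear model, advertising competition cuts the market at exactly the threshold that a single-platform planner uses when it moderates. Subscription competition can instead serve the most moderate and the most extreme users while excluding the middle, and we find exactly when it does. In the limit, subscription competition attains at least $3/4$ of first-best user welfare, measured before fees, and this bound is sharp. Advertising competition can deliver an arbitrarily small fraction of the user welfare that separate monopolists provide.

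**keywords:** social media platforms, content moderation, revenue models, competition

## 1 Introduction

People who object to a platform's content policy are often told to go elsewhere. Behind this advice is the hope that, with enough platforms, everyone will find an acceptable set of rules. Yet a user who moves brings her posts with her. She changes the platform she joins, and may drive some of its users away. It is therefore unclear which rules a competitive market supplies.

We study three questions. First, which moderation standards do competing platforms adopt? Second, whom does the market leave unserved, and how does this depend on the revenue model? Third, does competition make users better off?

We use the model of Liu, Yildirim and Zhang (2021, 2022), henceforth LYZ. Its distinctive feature is that offense runs in one direction: a user is hurt only by posts more extreme than her own. We take $n$ copies of their market and let users move freely among the $n$ platforms. The population per platform is unchanged, so the outcome can be compared directly with their monopoly.

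Our analysis shows that a large market has a single outcome, even when it has no equilibrium in pure strategies. Almost every participant joins a platform whose threshold lies just above her own extremeness. Echo chambers thus arise although users gain nothing from like-minded company.

The revenue model decides who is served. Advertising ranks users by value divided by harm. Subscription ranks them by value divided by the *square root* of harm, as does a planner who can assign users to platforms. In LYZ's specification the first ranking always favors moderates, while the second can favor both ends of the spectrum. When platforms can use both sources of revenue, any fees fall on the more extreme participants.

Several papers study moderation under competition. Dwork et al. (2023) examine when an established platform is vulnerable to an entrant with a different window of permitted speech. Madio and Quinn (2024) study ad-funded platforms whose advertisers care about brand safety. Sasaki and Langbort (2024) consider deplatforming when a news source can migrate, and Banchio et al. (2025) study an incumbent and an entrant that display harmful content to partly naive users. To our knowledge, none of this work determines the distribution of standards, or the set of excluded users, when many platforms choose their rules strategically.

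We also draw on older ideas. Our fees are congestion tolls of the kind found in competition among clubs and networks (Scotchmer, 1985; Acemoglu and Ozdaglar, 2007). The even spread of advertising platforms over their users parallels large location games (Osborne and Pitchik, 1986). Summing the payoffs from well-chosen deviations is the smoothness method of Roughgarden (2015), adapted to large games by Feldman et al. (2016). The new steps are a bound on a deviator's profit that holds against every profile of rivals, and an identity that recovers the whole allocation from that bound.

Section 2 sets out the model, Section 3 solves it, and Section 4 examines welfare. Section 5 concludes. All proofs are in the Appendix.

## 2 Model

There are $n$ platforms and a mass $n$ of users. A user's extremeness rank $x$ is uniform on $[0,1]$. She obtains $V(x)$ from posting and reading, and her post inflicts harm $h(x)$ on less extreme users of her platform. We assume that:

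- $V$ is continuous, positive and nondecreasing, with $\bar V=V(1)$;
- $h$ is continuous, nonnegative and strictly increasing.

Working with ranks lets $V$ and $h$ absorb the distribution of types. The **linear model** is LYZ's specification:
$$V(x)=v+\alpha x,\qquad h(x)=x,\qquad v>0,\ \alpha\ge0 .$$
LYZ also take $v<1/2$, which we need only when quoting their results.

Platforms simultaneously choose thresholds $y_i\in[0,1]$ and fees $p_i\in[0,\bar V]$. Moderation is perfect, and, as in LYZ, nobody joins a platform that is certain to delete her posts. Platform $i$ therefore *admits* the types $x\le y_i$. Each user joins at most one platform.

Let $\sigma_i(x)$ be the share of type $x$ on platform $i$, and let $\sigma=\sum_i\sigma_i\le1$. Staying out gives utility zero. Joining $i$ gives $V(x)-C_i(x)$, where
$$C_i(x)=p_i+n\int_x^1h\,\sigma_i .$$
In a *user equilibrium*, almost every user chooses a best available option.

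Platform $i$ has audience $m_i=n\int\sigma_i$ and *toxicity* $H_i=n\int h\sigma_i$. Its profit is $\Pi_i=(\zeta+p_i)m_i$, where $\zeta$ is advertising revenue per user. We consider three revenue models:

- **Advertising:** $\zeta>0$ and fees are fixed at zero.
- **Subscription:** $\zeta=0$ and platforms choose fees.
- **Hybrid:** $\zeta>0$ and platforms choose fees.

As in LYZ, welfare counts the utility from posting and reading. Fees are transfers, and advertising revenue is left out. Per capita,
$$W=\int_0^1\sum_i\sigma_i\,(V-C_i+p_i).$$

**Lemma 1.** *Every profile of thresholds and fees has a user equilibrium, unique up to null sets. Audiences and toxicities are continuous in the profile. The platforms' game has a mixed Nash equilibrium.*

### 2.1 Users' Choice of Platform

Users of one platform bear different costs, since each suffers only from the posts above her. The next lemma shows that they nevertheless behave as if they bore the platform's whole toxicity.

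Call an assignment of the users in $[t,1]$ *balanced* if almost every such user's choice is optimal when she values each platform $j$ that admits her at $V(x)-C_j(t)$. Define
$$L(x)=\min\Big\{V(x),\ \min_{j:\,y_j\ge x}(p_j+H_j)\Big\}.$$
This function is nondecreasing, with values in $[0,\bar V]$.

**Lemma 2.** *In a user equilibrium:*

*(a) If $i$ and $j$ admit $x$ and $C_i(x)\le C_j(x)$, then $C_i\le C_j$ on $[0,x]$.*

*(b) For every $t$, the assignment of the users in $[t,1]$ is balanced. In particular, $H_i\le\bar V$ for all $i$, and for almost every $x$,*
$$\sigma_i(x)>0\ \Rightarrow\ L(x)=p_i+H_i,\qquad\quad \sigma(x)<1\ \Rightarrow\ L(x)=V(x).\tag{1}$$

### 2.2 A Platform's Ability to Reposition

A change in one platform's policy can set off a long chain of moves by users. The following bound accounts for all of them.

**Lemma 3.** *Fix any profile, with its function $L$. If one platform switches to threshold $y$ and fee $q$, then for every $z\in[0,y)$ its new profit is at least*
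$$\frac{\zeta+q}{h(y)}\left(L(z)-q-\frac{\bar V^2}{n\int_z^yh}\right).$$

## 3 Content Moderation and Competition

Lemma 3 suggests that a platform in a large market can earn about $(\zeta+q)(L(y)-q)/h(y)$ at threshold $y$. We obtain a candidate outcome by maximizing over $q$ and requiring the same profit $\pi$ at every threshold in use. For $\pi>0$, define revenue per user by
$$\rho(x)=\begin{cases}\zeta&\text{under advertising,}\\ \max\{\zeta,\sqrt{\pi h(x)}\}&\text{under subscription or hybrid,}\end{cases}$$
and put
$$p^*=\rho-\zeta,\qquad H^*=\frac{\pi h}{\rho},\qquad L^*=p^*+H^*,\qquad X=\{x:V(x)>L^*(x)\},$$
with $H^*=0$ where $h=0$.

We assume throughout that there are **no ties**: in the revenue model considered, $\{V=L^*\}$ has measure zero for every $\pi>0$. In the linear model this set is always finite.

A platform serving type $x$ needs $\pi/\rho(x)$ users to earn $\pi$. Serving $X$ takes exactly $n$ platforms if
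$$\int_X\frac{\rho(x)}{\pi}\,dx=1.\tag{2}$$
The left side is continuous in $\pi$ because there are no ties. It falls from $\infty$ to $0$, strictly while positive. So (2) has a unique solution, which $\pi$ denotes from now on.

An *equilibrium sequence* specifies, for each $n$, a distribution over profiles under which no platform gains more than $\varepsilon_n$ in expectation by switching to a fixed action, where $\varepsilon_n\to0$. This covers all Nash, correlated and coarse correlated equilibria, symmetric or not.

**Proposition 1 (The outcome of competition).** *In each revenue model, assuming no ties, every equilibrium sequence satisfies the following as $n\to\infty$.*

1. *The user base converges to $X$:* $\ \mathbb E\int|\sigma-\mathbf 1_X|\to0$.
2. *Type $x$ is on a platform of toxicity $H^*(x)$:* $\ \mathbb E\int\sum_i\sigma_i|H_i-H^*|\to0$.
3. *Her expected fee is $p^*(x)$:* $\ \int\big|\mathbb E\sum_i\sigma_ip_i-p^*\mathbf 1_X\big|\to0$.
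4. *Users segregate completely:* $\ \mathbb E\int\sum_i\sigma_i(x)(y_i-x)\,dx\to0$.
5. *The empirical distribution of thresholds converges weakly, in probability, to the distribution with density $\rho\mathbf 1_X/\pi$.*
6. *Expected average profit tends to $\pi$, and $\mathbb EW\to\int_X(V-H^*/2)$.*

Segregation comes from the platforms' choices. If all platforms adopted one policy, Lemma 1 would give them identical, mixed audiences. But competition limits the toxicity a platform can carry. A stricter rival can fill the same allowance with less harmful users, and hence with more of them.

### 3.1 Advertising-Supported Platforms

**Proposition 2 (Advertising competition and moderation standards).** *In the linear model under advertising, let*
$$\bar y=\min\Big\{1,\ \tfrac12\big(\alpha+\sqrt{\alpha^2+4v}\big)\Big\}.$$
*The limiting user base is $[0,\bar y]$ up to a null set, thresholds are uniformly distributed on it, and $H^*(x)=\bar yx$. However, for all sufficiently large $n$ there is no Nash equilibrium in pure strategies.*

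LYZ (2021, Propositions 1 and 7) show that whenever a planner running one platform moderates, it chooses the threshold $\frac12(\alpha+\sqrt{\alpha^2+4v})$. An advertising monopolist then chooses the laxer threshold $\sqrt{2v}$ and serves everyone below it. For these parameters, competition *shrinks* the population served, and it excludes exactly the users whom that planner would ban.

The two cutoffs agree because both solve $V(\bar y)=\bar y\,h(\bar y)$. For the planner, the right side is the harm that the marginal user inflicts on a mass $\bar y$ of moderates. Under competition, it is the harm that she suffers from a mass $\bar y$ of users like herself.

### 3.2 Subscription-Supported Platforms

**Proposition 3 (Subscription competition and the missing middle).** *Under subscription, write $s=\sqrt\pi$. Then*
$$p^*=H^*=s\sqrt h,\qquad X=\{V>2s\sqrt h\},\qquad s=\int_X\sqrt h,$$
*and thresholds have limiting density $\sqrt h/s$ on $X$. In the linear model, $X=[0,x_1)\cup(x_2,1]$ with $0<x_1<x_2<1$ if and only if*
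$$\alpha v<\tfrac49\qquad\text{and}\qquad4v^3<3\alpha^3(\alpha+v).\tag{3}$$

Moderates are profitable because many of them can share a platform. Extremists are profitable because they value posting enough to pay for a small one. Users in between may have neither advantage. At $v=0.1$ and $\alpha=0.2$, subscription competition serves approximately $[0,0.27]\cup[0.94,1]$, while advertising competition serves approximately $[0,0.43]$.

In LYZ, a user base splits into two segments only when technology is imperfect. Here the market's user base splits although no platform ever makes an error.

### 3.3 Competition and the Choice of Revenue Model

**Proposition 4 (Who pays for access).** *In the hybrid model, a served user's limiting expected fee is $(\sqrt{\pi h(x)}-\zeta)^+$. In the linear model with $0<\zeta<\bar y^2$, the free and paying parts of $X$ both have positive measure.*

Identical platforms thus supply free service to moderates and paid service to more extreme users. This pattern requires no advertiser aversion to extreme content, since every user brings the same $\zeta$.

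## 4 Competition and Policy Implications

Consider a planner who can assign each user to any platform, or to none. Let $W^P$ be the limit of its optimal welfare as $n\to\infty$. Let $W^S$ and $W^A$ be the limits of equilibrium welfare under subscription and advertising.

**Proposition 5 (Competition and welfare).** *Assume no ties under subscription.*

*(a) Let $r^P$ solve $r=\int_{\{V>r\sqrt h\}}\sqrt h$, and put $X^P=\{V>r^P\sqrt h\}$. Then $W^P=\int_{X^P}V-(r^P)^2/2$, and $X^P$ contains the subscription user base.*

*(b) $W^S\ge\frac34W^P$. If subscription competition serves almost everyone, then $W^S=W^P$.*

*(c) In the linear model, let $v=\alpha^2/4$ and $\alpha\to0$. Write $W^M$ for welfare under LYZ's advertising monopolist. Then*
$$\frac{W^S}{W^P}\to\frac34,\qquad\frac{W^A}{W^P}\to0,\qquad\frac{W^M}{W^P}\to1 .$$

Subscription competition ranks users as the planner does and sorts its customers efficiently. Its only failure in the limit is that it serves too few of them. A missing middle is therefore not in itself a market failure, although the market leaves out more users than the planner would.

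Advertising competition can serve the wrong users altogether. In part (c), the monopolist does not moderate, and it serves the users who value posting most. Competing platforms abandon these users for moderates who value the service very little. Letting users move between ad-funded platforms can thus destroy almost all user welfare. In this comparison, $n\to\infty$ is taken before $\alpha\to0$.

## 5 Conclusion

When offense runs from the more extreme to the less extreme, a large market supplies a continuum of moderation standards and separates its users by extremeness. It need not supply a place for everyone. In the linear model, advertising excludes from the top, while subscription can exclude the middle. Only subscription competition guarantees a fixed share of first-best welfare.

Our characterization concerns many platforms and does not describe a duopoly. It determines fees only in expectation. It also assumes perfect technology and inherits from LYZ the absence of any benefit from a larger audience. How much segregation survives classification errors or positive network effects remains open.

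## Appendix: Proofs of Lemmas and Propositions

Primes denote a second profile or assignment, never a derivative. We write $d\mu_i=n\sigma_i\,dx$.

We use two results of Glicksberg (1952). A correspondence from a nonempty compact convex subset of a locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values. A game with finitely many players, compact metric action sets and continuous payoffs has a mixed Nash equilibrium.

### Proof of Lemma 1

Feasible assignments form a convex, weakly compact subset of $L^2([0,1])^n$. An assignment is a user equilibrium exactly when it maximizes $\sum_i\int\tilde\sigma_i(V-C_i)$ over feasible $\tilde\sigma$, with its own costs $C_i$ held fixed. Weak convergence of assignments implies uniform convergence of costs. The maximizer correspondence therefore has a closed graph, and a fixed point exists.

For two equilibria, adding the pointwise optimality conditions gives $\sum_i(\sigma_i-\sigma_i')(C_i-C_i')\le0$ almost everywhere. Hence
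$$\frac{d}{dx}\sum_i(C_i-C_i')^2=-2nh\sum_i(\sigma_i-\sigma_i')(C_i-C_i')\ge0 .$$
The sum of squares vanishes at $x=1$, so it vanishes everywhere. Thus $\sigma_i=\sigma_i'$ almost everywhere.

Now let profiles $(y^k,p^k)$ converge to $(y,p)$. Any weak limit point of their equilibria is feasible for $y$. Any $\tilde\sigma$ feasible for $y$ is the strong limit of the assignments $(\tilde\sigma_i\mathbf 1_{[0,y_i^k]})_i$, which are feasible for $y^k$. The maximizing property thus passes to the limit. By uniqueness, $m_i$ and $H_i$ converge. Profits are therefore continuous, and a mixed equilibrium exists. ∎

### Proof of Lemma 2

Let $G$ be either $C_j$, where $j$ admits $x$, or the constant $V(x)$. Suppose $C_i(x)\le G(x)$. On $[0,x]$ we have $\sigma_i=0$ almost everywhere on $\{C_i>G\}$, since these users prefer $j$ or staying out. If $C_i(t)>G(t)$ for some $t<x$, let $t_1$ be the first point above $t$ where $C_i\le G$. Then
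$$C_i(t)=C_i(t_1)\le G(t_1)\le G(t),$$
a contradiction. So $C_i\le G$ on $[0,x]$, which proves (a).

If type $x\ge t$ optimally joins $i$, the same conclusion gives $C_i(t)\le V(x)$, and $C_i(t)\le C_j(t)$ for every $j$ admitting her. If she optimally stays out, then $V(x)\le C_j(x)\le C_j(t)$ for every such $j$. This proves balance. Taking $t=0$ gives (1), and hence $H_i\le\bar V$. ∎

### Proof of Lemma 3

Let $i$ be the deviator, and put $\ell=q+H_i'$ and $\Lambda=L(z)$. Since $m_i'\ge H_i'/h(y)$, it suffices to prove $\Lambda-\ell\le\bar V^2/(n\int_z^yh)$. Assume $\ell<\Lambda$, and define
$$I=\{x:L(x)\ge\Lambda,\ L'(x)\le\ell\},\qquad B=n\int_Ih .$$
Then $I\supseteq[z,y]$. On $I$ we have $L'<L\le V$, so by (1) these users are fully served after the deviation.

Let $J$ consist of the platforms other than $i$ that then serve a positive mass of $I$. For $j\in J$, (1) gives $p_j+H_j'\le\ell$. Because $j$ admits a point of $I$, also $p_j+H_j\ge\Lambda$.

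Almost every *original* user $x$ of such a $j$ satisfies $L(x)=p_j+H_j\ge\Lambda$ and $L'(x)\le p_j+H_j'\le\ell$. She therefore lies in $I$, and so $\sum_JH_j\le B$. Moreover,
$$H_j'\le\ell-p_j\le\frac\ell\Lambda(\Lambda-p_j)\le\frac\ell\Lambda H_j .$$
It follows that $B\le H_i'+\sum_JH_j'\le H_i'+(\ell/\Lambda)B$. Hence $\Lambda-\ell\le\Lambda H_i'/B\le\bar V^2/B$. ∎

### Proof of Proposition 1

Put $K=\zeta+\bar V$, $\bar\Pi=\frac1n\sum_i\Pi_i$, and $w=\rho/H^*=\rho^2/(\pi h)$ on $(0,1]$. When fees are allowed, $w=1$ on $\{p^*>0\}$ and $w>1$ almost everywhere on $\{p^*=0\}$. Thus, in every revenue model, each allowed fee $p$ satisfies
$$(w-1)(p-p^*)\ge0\quad\text{almost everywhere.}\tag{A1}$$
Sums weighted by $\sigma_i$ run over platforms with $H_i>0$. Fix $\tau\in(0,1)$.

**Step 1: A lower bound on profit.** For $y\in X$, define
$$D=\mathbb EL-L^*,\qquad\theta=\frac{p^*}{2\bar V}\le\frac12,\qquad q=p^*+\theta D .$$
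Here $|D|\le\bar V$. Where $p^*=0$, we have $q=0$. Elsewhere $H^*=\rho\ge p^*$, so $0\le q\le\frac32p^*\le L^*\le\bar V$. Thus $q$ is an allowed fee. Since $\theta(H^*-\rho)=0$,
$$(\zeta+q)(\mathbb EL-q)=\rho(H^*+D)+\theta(1-\theta)D^2 .$$

Apply the equilibrium condition to the deviation $(y,q(y))$, and average over $y$ with the probability density $\rho\mathbf 1_X/\pi$. For $y<\tau$, bound the deviation profit below by zero. For $y\ge\tau$, use Lemma 3 with $z=y-\delta$, where $\delta=n^{-1/2}\le\tau/2$ for large $n$. At every profile,
$$\int_\tau^1\big(L(y)-L(y-\delta)\big)dy\le\delta\bar V,\qquad n\int_{y-\delta}^yh\ge\sqrt n\,h(\tau/2).$$
The first integrand is nonnegative, and the weight $\rho(\zeta+q)/(\pi h)$ is bounded on $X\cap[\tau,1]$. Both errors therefore vanish as $n\to\infty$. Since $\rho\le K$ on $X$, (2) gives
$$\mathbb E\bar\Pi\ge\pi-K\tau+\int_{X\cap[\tau,1]}\Big(wD+\frac{\rho\,\theta(1-\theta)}{\pi h}D^2\Big)-o(1).\tag{A2}$$

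**Step 2: Counting platforms.** Let $\beta_i(x)=\pi h(x)/H_i-\zeta-p_i$, so that $\beta_i\ge-K$. Each platform with $H_i>0$ has $\int_0^1\sigma_ih/H_i=1/n$. Therefore
$$\int_\tau^1\sum_i\sigma_i\beta_i\le\pi-\bar\Pi+K\tau.\tag{A3}$$

**Step 3: Parts 1–3.** Where $\sigma_i>0$ we have $L=p_i+H_i$. Using $\pi h=\rho H^*$ and $\zeta=\rho-p^*$,
$$w(L-L^*)+\beta_i=w\frac{(H_i-H^*)^2}{H_i}+(w-1)(p_i-p^*).$$
Combining (A2) with the expectation of (A3) now gives
$$\begin{aligned}\mathbb E\int_\tau^1\Big[&w(\mathbf 1_X-\sigma)(L-L^*)+\sum_i\sigma_iw\frac{(H_i-H^*)^2}{H_i}\\&+\sum_i\sigma_i(w-1)(p_i-p^*)+\mathbf 1_X\frac{\rho\,\theta(1-\theta)}{\pi h}D^2\Big]\le2K\tau+o(1).\end{aligned}$$

On $X$, $\sigma<1$ implies $L=V>L^*$. Off $X$, $L\le V\le L^*$. The first term is thus at least $w|\mathbf 1_X-\sigma|\,|V-L^*|$. With (A1), all four terms are nonnegative. As $\tau$ can be arbitrarily small, the expected integral of each over any fixed $[\tau_0,1]$ with $\tau_0>0$ tends to zero.

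The weight $w|V-L^*|$ is independent of $n$ and positive almost everywhere, and $|\mathbf 1_X-\sigma|$ is bounded. So the first term gives part 1. In the same way, the second gives part 2, using $H_i\le\bar V$.

The third term shows that expected fee payments on $\{p^*=0\}$ vanish. (Under advertising they are zero anyway.) The fourth shows that $D\to0$ in $L^1(X\cap\{p^*>0\})$. Since $\sum_i\sigma_ip_i=\sigma L-\sum_i\sigma_iH_i$, part 3 follows.

**Step 4: Segregation.** By Markov's inequality, it suffices to prove part 4 for any deterministic sequence of profiles along which the integrals in parts 1 and 2 vanish.

Fix $\eta\in(0,1)$. Since $H^*$ is continuous and strictly increasing, there is $\epsilon>0$ with $H^*(x+\eta)-H^*(x)>2\epsilon$ on $[0,1-\eta]$. Call a user $x$ of platform $i$ *matched* if $|H_i-H^*(x)|\le\epsilon$. A platform's matched users lie within $\eta$ of one another. Unmatched users have total mass at most $n\kappa^2$, for some positive $\kappa=\kappa_n\to0$.

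Call a platform *good* if its unmatched mass is at most $\kappa$ and its matched mass exceeds $\kappa$. At most $n\kappa$ platforms have unmatched mass above $\kappa$. Their combined audience is at most $n\tau+n\kappa\bar V/h(\tau)$ for every $\tau$, and so is $o(n)$. Every other platform that is not good has audience at most $2\kappa$. Thus all participants, apart from a mass $nb_n$ with $b_n\to0$, are matched users of good platforms.

Let $i$ be good, and let $a$ be the essential supremum of its matched users. For $x\in(a,y_i)$, Lemma 2 gives
$$C_i(x)\le C_i(a)<C_i(0)\le V(a)\le V(x),$$
so these types participate fully.

Suppose a positive mass of types in $(a+\eta,y_i)$ are matched users of a good platform $j$. They choose $j$ when $i$ is available, so $C_j\le C_i$ on $[0,a]$ by Lemma 2(a). Users arbitrarily close to $a$ choose $i$ when $j$ is available, so the reverse inequality also holds there. Hence $\sigma_j=\sigma_i$ almost everywhere on $[0,a]$. Platform $j$ then has mass more than $\kappa$ below $a$, all of it unmatched. This contradicts its being good.

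Therefore $y_i-a\le\eta+b_n$. Matched users of good platforms thus have $y_i-x\le2\eta+b_n$, and part 4 follows because $\eta$ is arbitrary.

**Step 5: Thresholds.** For continuous $\phi:[0,1]\to[0,1]$ and $\epsilon>0$, parts 1, 2 and 4 give
$$\frac1n\sum_{i=1}^n\phi(y_i)\ \ge\ \int\sum_i\sigma_i\frac{\phi(y_i)\,h}{H_i+\epsilon}\ \longrightarrow\ \int_X\frac{\phi\, h}{H^*+\epsilon}$$
in probability. As $\epsilon\to0$, the limit tends to $\int_X\phi\rho/\pi$. Applying this also to $1-\phi$ and using (2) proves part 5.

**Step 6: Profit and welfare.** Parts 1 and 3 give $\mathbb E\bar\Pi\to\int_X\rho=\pi$.

Let $T_i=\int(C_i-p_i)\,d\mu_i$, so that $W=\int\sigma V-\frac1n\sum_iT_i$. Because $h\,d\mu_i=-dC_i$, we have $\int(C_i-p_i-H_i/2)\,h\,d\mu_i=0$. Also $|C_i-p_i-H_i/2|\le H_i/2$. Hence, for any feasible assignment and any platform with $H_i>0$,
$$\Big|T_i-\frac{m_iH_i}2\Big|\le\frac{H_i}2\int\Big(1-\frac{h(x)}{h(y_i)}\Big)d\mu_i(x).\tag{A4}$$
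By part 4, the right side tends to zero in expectation when averaged over platforms. By parts 1 and 2, $\mathbb E\frac1n\sum_im_iH_i\to\int_XH^*$. This proves part 6. ∎

### Proof of Proposition 2

Take $\pi=\zeta\bar y$, so that $L^*=H^*=\bar yx$. If $\bar y<1$, then $v=\bar y(\bar y-\alpha)$ and $X=[0,\bar y)$. If $\bar y=1$, then $v+\alpha\ge1$ and $X\supseteq[0,1)$. In both cases (2) holds, and Proposition 1 gives the limit.

To rule out pure equilibria, we need a comparison.

*Claim.* Let two profiles with zero fees agree except that $y_j'\le y_j$. For any balanced assignments of $[t,1]$ under them, $C_j'(t)\le C_j(t)$. In particular, all balanced assignments of $[0,1]$ under one profile have the same toxicities.

Suppose instead that $j\in S=\{k:C_k'(t)>C_k(t)\}$. Consider a type $x$ that uses some $k\in S$ in the second assignment. Since $C_k(t)<C_k'(t)\le V(x)$, it is fully served in the first. If it used some $l\notin S$ there, then both $k$ and $l$ would admit it under both profiles, and
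$$C_l(t)\le C_k(t)<C_k'(t)\le C_l'(t)\le C_l(t),$$
which is impossible. So $S$ serves this type fully in the first assignment. Hence $\sum_SC_k'(t)\le\sum_SC_k(t)$, a contradiction. The claim follows.

Now suppose pure equilibria exist for arbitrarily large $n$. By Proposition 1 and (1), $L\to\bar yx$ in $L^1([0,\bar y])$ along them. Since $L$ is monotone, it converges pointwise in the interior. Some pure equilibrium therefore has points $a<b$ with $0<L(a)<L(b)<v$.

Put $\Lambda=L(a)$. Since $\Lambda<v$, some platform has toxicity $\Lambda$. Let $i$ have the highest threshold among such platforms. Then $y_i<b$.

*Case 1: another platform $j$ has toxicity $\Lambda$, and $i$ has a positive mass of users below $y_j$.* Let $j$ lower its threshold by a small $\epsilon$. Exchange its users in $(y_j-\epsilon,y_j]$ for users of $i$ below $y_j-\epsilon$ with the same total harm. The result is balanced under the new profile, with unchanged toxicities. By the claim and Lemma 2(b), the new user equilibrium has $H_j'=\Lambda$ and $C_j'\le C_j$ everywhere.

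For $t\in(y_j-\epsilon,y_j)$ we have $C_j'(t)=0<C_j(t)$. Indeed, if $C_j(t)=0$, balance would put all users in $(t,y_j)$ on platforms with $C_k(t)=0$, which is impossible. Finally, the identity $1/x=1+\int_x^1t^{-2}dt$ gives
$$m_j=\Lambda+\int_0^1\frac{\Lambda-C_j(t)}{t^2}\,dt,$$
and likewise for $m_j'$. So $m_j'>m_j$.

*Case 2: there is no such $j$.* Let $u$ be the highest threshold among the other platforms with toxicity at most $\Lambda$, or $u=0$ if there are none. By the case assumption and balance, $i$ has no users below $u$. Thus $u<y_i$ and $m_i\le n(y_i-u)$.

Every other platform admitting types above $u$ has toxicity above $\Lambda$. If $i$ raises its threshold by a small $\epsilon$, then by Lemma 1 its toxicity stays below theirs and below $v$. By balance it obtains all of $(u,y_i+\epsilon]$, a strict gain.

Both cases contradict equilibrium. ∎

### Proof of Proposition 3

The formulas follow by setting $\zeta=0$. In the linear model, put $\psi(x)=v/\sqrt x+\alpha\sqrt x$, so that $X=\{\psi>2s\}$. This set has the stated form exactly when $\psi$ has an interior minimum and $2s$ lies strictly between that minimum and $\psi(1)$. That is,
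$$v<\alpha\qquad\text{and}\qquad2\sqrt{\alpha v}<2s<v+\alpha .$$

The function $f(u)=\int_{\{\psi>2u\}}\sqrt x\,dx-u$ is strictly decreasing, with zero $s$. For $v<\alpha$,
$$f(\sqrt{\alpha v})=\frac23-\sqrt{\alpha v},\qquad f\Big(\frac{v+\alpha}2\Big)=\frac23\Big(\frac v\alpha\Big)^3-\frac{v+\alpha}2 .$$
The first is positive and the second negative exactly when (3) holds.

Finally, (3) implies $v<\alpha$. Otherwise its first inequality gives $\alpha<2/3$, and then $3\alpha^3(\alpha+v)\le6\alpha v^3<4v^3$. ∎

### Proof of Proposition 4

The fee formula is part 3 of Proposition 1. In the linear model, $X$ contains a neighborhood of $0$, on which $p^*=0$.

Suppose $p^*=0$ almost everywhere on $X$. We have $L^*(x)\le\pi x/\zeta$, with equality where $p^*=0$. So $X=\{V>\pi x/\zeta\}$ up to a null set, and $\pi$ solves the advertising version of (2). Hence $\pi=\zeta\bar y$ and $X=[0,\bar y]$ up to a null set. Zero fees on this set require $\pi\bar y\le\zeta^2$, that is, $\zeta\ge\bar y^2$. ∎

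### Proof of Proposition 5

**Part (a).** For any assignment,
$$T_i=\frac12\iint\max\{h(x),h(z)\}\,d\mu_i(x)\,d\mu_i(z)\ge\frac12\Big(\int\sqrt h\,d\mu_i\Big)^2 .$$
By convexity, for every $r\ge0$,
$$\frac1n\sum_iT_i\ge\frac12\Big(\int\sigma\sqrt h\Big)^2\ge r\int\sigma\sqrt h-\frac{r^2}2 .$$
Therefore
$$W\le\int_0^1(V-r\sqrt h)^++\frac{r^2}2.\tag{A5}$$

The function $\int_{\{V>r\sqrt h\}}\sqrt h-r$ is continuous and strictly decreasing in $r$. It is positive at $0$ and equals $-s$ at $2s$. So $r^P$ exists, is unique, and is less than $2s$. In particular $X\subseteq X^P$. At $r=r^P$, the bound (A5) equals $\int_{X^P}V-(r^P)^2/2$.

To attain this value, cut $X^P$ into $n$ consecutive pieces, each with $n\int\sqrt h=r^P$. Assign one piece to each platform, with $y_i$ its supremum. Toxicities are at most $r^P\sqrt{h(1)}$. Since $X^P$ is relatively open, for almost every $x\in X^P$ the piece containing $x$ shrinks to $x$, and its toxicity tends to $r^P\sqrt{h(x)}$. By (A4) and dominated convergence, $\frac1n\sum_iT_i\to(r^P)^2/2$.

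**Part (b).** Put $A=\int(V-2s\sqrt h)^+$. Propositions 1 and 3, and (A5) at $r=2s$, give
$$W^S=A+\tfrac32s^2,\qquad W^P\le A+2s^2 .$$
So $W^S\ge\frac34W^P$. If $X$ has full measure, then $r^P=s$ and $W^P=\int V-s^2/2=W^S$.

**Part (c).** The numbers $r^P$ and $2s$ solve
$$r=k\int_{\{V>r\sqrt x\}}\sqrt x\,dx$$
with $k=1$ and $k=2$ respectively. Fix $\epsilon\in(0,1)$. If $r\le(1-\epsilon)\alpha$, the domain contains $((1-\epsilon)^2,1]$, so the right side is bounded away from zero. If $r\ge(1+\epsilon)\alpha$, the domain lies in $\{\sqrt x<\alpha/(4\epsilon)\}$, so the right side is $O(\alpha^3)$. Both are impossible for small $\alpha$. Hence $r^P\sim\alpha$ and $2s\sim\alpha$.

Since $\int_X\sqrt x=s\to0$, we have $|X|\to0$. Thus $A\le v|X|+(\alpha-2s)^+s=o(\alpha^2)$, and $W^S\sim\frac38\alpha^2$. The bounds $(r^P)^2/2\le W^P\le A+2s^2$ give $W^P\sim\frac12\alpha^2$.

Under advertising competition, $W^A\le\bar y\,V(\bar y)=\bar y^3=O(\alpha^3)$.

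Finally, $\alpha>\sqrt{2v}$. By LYZ (2021, Proposition 1), the advertising monopolist then does not moderate, and it serves $[1-m,1]$ with $m=1+\alpha-\sqrt{1+\alpha^2-2v}\sim\alpha$. On this interval utility rises from zero with slope $\alpha+x$, which tends to $1$ uniformly. Hence $W^M\sim\frac12\alpha^2$. ∎
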